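# Single-Loop Differentiation Attains the Optimal Global Approximation Ratio for Bilevel Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop iterative differentiation (ITD) is widely used for data reweighting. Its hypergradient is biased, however, and its known guarantees bound a stationarity error that never vanishes. We show that the method has a *global* guarantee, and that this guarantee is the best possible. We consider bilevel problems whose inner gradient is affine in the outer variable. The inner objective has condition number $\kappa$, and the outer loss is nonnegative and strongly convex with condition number $\kappa_f$. The hyper-objective is nonconvex in general. We prove that the approximation threshold for its global minimum is exactly
$$R^\star=1+\kappa_f\frac{(\kappa-1)^2}{4\kappa}.$$
For every fixed $\delta>0$, single-loop ITD with one auxiliary vector reaches $(1+\delta)R^\star$ times the global minimum at rate $O(1/K)$. When $\kappa_f=1$, the unmodified method does so. Every smaller ratio is NP-hard to achieve, even for reweighting least-squares losses, and requires exponentially many oracle queries. In contrast, exact hypergradient descent and single-loop approximate implicit differentiation (AID) have no finite ratio on this class.

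## 1 Introduction

Many learning tasks choose hyperparameters $x$ so that the model $y^*(x)$ trained with them has a small validation loss. This is the bilevel problem
$$\Phi^\star=\min_{x\in X}\ \Phi(x),\qquad \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y).\tag{1}$$
We study the case in which $\nabla_y g$ is affine in $x$. The main example is
$$g(x,y)=\ell_0(y)+\sum_{i=1}^m x_i\ell_i(y),\tag{2}$$
which covers sample reweighting, data mixing and the tuning of regularization weights. Learning the center of a proximal regularizer (Rajeswaran et al., 2019) is another example. Even when $f$ and all $\ell_i$ are convex quadratics, $\Phi$ can have spurious local minima.

Practical reweighting methods take one gradient step in $y$ and differentiate through that step alone (Ren et al., 2018; Shu et al., 2019; Fan et al., 2024). This is single-loop ITD, and its existing theory is discouraging. Ji et al. (2022) proved that $\|\nabla\Phi(x_k)\|^2$ can stay of order $\kappa^2$ forever. Zhou et al. (2026) proved the matching upper bound $O(\kappa^3/K+\kappa^2)$. Under their assumption that $f$ is $M$-Lipschitz, however, *every* point satisfies $\|\nabla\Phi(x)\|^2\le M^2(1+\kappa)^2$. Worst-case stationarity therefore cannot separate the output of the method from an arbitrary point.

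Zhou et al. ask what can be rigorously guaranteed for the single-loop methods used in practice. We answer this question for the class above by measuring the validation loss $\Phi(x_k)$ itself. Under this measure the usual ranking of the methods is reversed.

Our contributions are the following.

- **A global guarantee.** Single-loop ITD with one auxiliary vector satisfies $\frac1K\sum_{k<K}\Phi(x_k)\le(1+\delta)R^\star\Phi^\star+O(1/(\delta K))$ from any initialization (Theorem 5.5). The unmodified method satisfies the same bound when $\kappa_f=1$. In that case $R^\star$ is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.
- **Matching lower bounds.** Every ratio below $R^\star$ is NP-hard to achieve (Theorem 5.8). Unconditionally, it also requires exponentially many queries (Theorem 5.9). Both bounds match the constant exactly.
- **A separation from exact hypergradients.** On a problem with one weight and two model parameters, exact hypergradient descent and single-loop AID are trapped from almost all of the feasible interval. Single-loop ITD reaches the optimal value from every starting point (Theorem 6.1).

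## 2 Related Work

**Table 1.** Guarantees after $K$ iterations, averaged over the iterates. The first three rows assume a general smooth Lipschitz $f$. The last two rows use Assumptions 4.1–4.3.

| Method | Quantity bounded | Bound |
|---|---|---|
| Single-loop ITD (Ji et al., 2022) | $\lVert\nabla\Phi\rVert^2$ | $O(\kappa^3/K+\kappa^3)$ |
| Single-loop ITD (Zhou et al., 2026) | $\lVert\nabla\Phi\rVert^2$ | $O(\kappa^3/K+\kappa^2)$ |
| Single-loop AID (Zhou et al., 2026) | $\lVert\nabla\Phi\rVert^2$ | $O(\kappa^5/K)$ |
| Anchored single-loop ITD (Theorem 5.5) | $\Phi$ | $(1+\delta)R^\star\Phi^\star+O(\kappa^3/(\delta K))$ |
| Any efficient method (Theorems 5.8, 5.9) | $\Phi$ | no ratio below $R^\star$ |

**Hypergradient-based bilevel optimization.** Most of the theory concerns stationary points. This includes upper bounds (Ghadimi and Wang, 2018; Ji et al., 2021) and lower bounds (Chen et al., 2025), as well as the work of Roy et al. (2023) on problem (2) over the simplex. Truncated and one-step hypergradients are usually analyzed by comparison with the exact one (Shaban et al., 2019; Fung et al., 2022; Bolte et al., 2023). Our proof never makes this comparison.

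**Global guarantees and hardness.** Earlier global results assume that $\Phi$ is convex (Ji and Liang, 2023) or that a penalty reformulation satisfies a Polyak–Łojasiewicz condition (Xiao and Chen, 2025).

The closest work on data mixing is by Das et al. (2026), who assume that $\Phi$ is convex and use a growing number of inner steps. They also show that a one-step method with multiplicative updates can fail when $y_0$ is far from the solution. This is consistent with Theorem 5.5, whose $1/K$ term grows with that distance.

Aswani et al. (2018) prove hardness of approximation for general inverse optimization. When $f$ depends only on $y$, a finite ratio for (2) is easy to obtain from the convex suboptimality loss used in that field (Mohajerin Esfahani et al., 2018). Minimizing $g(x,y_f)-\min_y g(x,y)$, where $y_f=\arg\min f$, gives the ratio $\kappa\kappa_f$. We know of no earlier determination of the optimal ratio and no earlier approximation ratio for single-loop ITD.

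**Ideas that we build on.** Omitting a sensitivity factor from a gradient is known to remove local minima in pseudo-linear regression (Ljung, 1977) and in the GLM-tron (Kakade et al., 2011). One-step lookahead has been compared with a fixed reference choice of weights or preconditioner by Tupitsa et al. (2024) and Gao et al. (2025). Approximate subgradient inequalities appear in submodular maximization (Hassani et al., 2017) and as proxy convexity (Frei and Gu, 2021).

Our upper bound uses the regret inequality of Zinkevich (2003) and the self-bounding argument of Srebro et al. (2010). Like Zhou et al. (2026), we bound tracking errors before squaring them. Our reduction follows the use of two-prover games for nonlinear programming (Bellare and Rogaway, 1995), with a biased long code (Dinur and Safra, 2005).

## 3 Algorithms

Let $\Pi_X$ denote Euclidean projection onto $X$. Write $J(y)=\nabla^2_{xy}g(x,y)\in\mathbb R^{m\times n}$, which does not depend on $x$ in our setting. One inner step is the map
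$$T(x,y)=y-\alpha\nabla_y g(x,y).$$

### 3.1 Single-Loop ITD

Algorithm 1 is the method studied by Ji et al. (2022) and Zhou et al. (2026), with a projection to keep $x$ feasible.

> **Algorithm 1 (single-loop ITD).** Given $\alpha,\beta>0$, $x_0\in X$ and $y_0$, repeat for $k=0,\dots,K-1$:
> 1. $y_{k+1}=T(x_k,y_k)$.
> 2. $G_k=\nabla_xf(x_k,y_{k+1})-\alpha J(y_k)\nabla_yf(x_k,y_{k+1})$.
> 3. $x_{k+1}=\Pi_X(x_k-\beta G_k)$.

### 3.2 Anchored Single-Loop ITD

When $f$ is ill-conditioned, Algorithm 1 can have bad fixed points (Theorem 6.1(c)). We therefore add an outer variable $p$, called the anchor, and replace the outer loss by
$$f(x,p)+\frac1{2\lambda}\|y-p\|^2 .$$
Minimizing over $p$ would give the Moreau envelope of $f(x,\cdot)$. Algorithm 2 applies single-loop ITD to this loss and scales the unrolled term by a factor $\gamma$.

> **Algorithm 2 (anchored single-loop ITD).** Given $\alpha,\beta,\eta,\gamma,\lambda>0$, $x_0\in X$ and $p_0=y_0$, repeat for $k=0,\dots,K-1$:
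> 1. $y_{k+1}=T(x_k,y_k)$ and $w_k=(y_{k+1}-p_k)/\lambda$.
> 2. $G_k=\nabla_xf(x_k,p_k)-\gamma\alpha J(y_k)w_k$ and $H_k=\nabla_yf(x_k,p_k)-w_k$.
> 3. $x_{k+1}=\Pi_X(x_k-\beta G_k)$ and $p_{k+1}=p_k-\eta H_k$.

An iteration of either algorithm uses one gradient of $f$, one gradient of $g$ and one Jacobian-vector product. For (2), the product $J(y)w$ has entries $\langle\nabla\ell_i(y),w\rangle$, so only first derivatives of the losses are needed.

## 4 Definitions and Assumptions

The set $X\subset\mathbb R^m$ is nonempty, convex and compact, with diameter $D$.

**Assumption 4.1.** For each $x\in X$, the function $g(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

**Assumption 4.2.** For $x\in X$ we have $\nabla_yg(x,y)=j_0(y)+J(y)^\top x$, where $j_0$ and $J$ are continuous.

**Assumption 4.3.** The function $f:\mathbb R^m\times\mathbb R^n\to[0,\infty)$ is differentiable, and $f(x,y)-\frac{\mu_f}2\|y\|^2$ is jointly convex for some $\mu_f>0$. Each $f(x,\cdot)$ is $L_f$-smooth and each $f(\cdot,y)$ is $L_x$-smooth. We write $\kappa_f=L_f/\mu_f$.

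Assumption 4.3 holds for a smooth strongly convex validation loss plus a smooth convex regularizer on $x$, both nonnegative. Subtracting $\inf f$ changes neither the assumptions nor the algorithms, so our results also hold for the excess loss $\Phi-\inf f$. Compared with Zhou et al. (2026), we add convexity of $f$ and the affine structure. We do not assume that $f$ or the Hessians of $g$ are Lipschitz.

**Definition 4.4.** A point $x\in X$ is *$(R,\epsilon)$-optimal* if $\Phi(x)\le R\,\Phi^\star+\epsilon$. We call $R$ the ratio.

**Remark 4.5.** No finite ratio is achievable in polynomial time without Assumption 4.2, unless P = NP. Take $X=[0,1]^m$, $f=y^2/2$ and $g=(y-h(x))^2/2$, where $h(x)=\sum_ix_i(1-x_i)+(\langle a,x\rangle-b)^2$. Deciding whether $\Phi^\star=0$ is then the subset-sum problem.

**Notation.** Fix $\alpha\in(0,2/(L+\mu)]$ and set
$$q=1-\alpha\mu\in(0,1),\qquad \gamma=\frac1{1-q^2},\qquad \lambda=\frac{\gamma q^2}{\mu_f}.\tag{3}$$
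Let $r=\max_{x\in X}\|\nabla_yg(x,y_0)\|/\mu$, and let $Y$ be the closed ball of radius $r$ around $y_0$. Let $B>0$ be an upper bound for $\|J(y)\|$ on $Y$.

The following constants belong to Algorithms 1 and 2, respectively:
$$R_1=\frac1{1-q^2\kappa_f},\qquad \Lambda_1=R_1\big(\sqrt{L_x}+\alpha B\sqrt{L_f}\big)^2,\qquad C_1=\frac{\Lambda_1D^2}{1-q}+\mu_fr^2,$$
$$R_2=1+\frac{q^2\kappa_f}{1-q^2},\qquad \Lambda_2=L_x+\frac{\gamma^2\alpha^2B^2}\lambda,\qquad C_2=\frac{\Lambda_2D^2}{1-q}+\Big(\mu_f+L_f+\frac1\lambda\Big)r^2 .$$
All guarantees for Algorithm 1 assume $q^2\kappa_f<1$. Algorithm 2 needs no such condition. We omit the subscript in statements that hold for both.

Note that $R_2=1+L_f\lambda$, and that $R_2\le R_1$ with equality when $\kappa_f=1$. For $\alpha=2/(L+\mu)$ we have $q=(\kappa-1)/(\kappa+1)$, and hence $R_2=R^\star$.

## 5 Main Results

Assumptions 4.1–4.3 hold throughout. All proofs are in the appendices.

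### 5.1 Challenges in the Analysis and Our Approach

The standard analysis writes $G_k$ as $\nabla\Phi(x_k)$ plus an error. This cannot give a global bound. The error can be as large as the gradient, and even the exact gradient can lead to an arbitrarily bad local minimum.

We instead test the one-step direction against an arbitrary competitor $x'\in X$. Since $T$ is affine in $x$, every vector $w$ satisfies
$$-\alpha\langle J(y)w,\,x-x'\rangle=\langle w,\,T(x,y)-T(x',y)\rangle .\tag{4}$$
This identity has no remainder, however far $x'$ is from $x$. Moreover, $T(x',\cdot)$ contracts toward $y^*(x')$. The one-step direction thus carries information about the fully trained model of every competitor.

With a warm start, the resulting bound contains a difference of consecutive squared distances to $y^*(x')$. These differences telescope.

### 5.2 Global Convergence Analysis of ITD

**Proof Sketch:** We first turn (4) into a comparison inequality for a proxy loss $P_k$ (Lemma 5.2). We then show that $P_k$ controls both the step lengths and the loss at the current inner iterate (Lemma 5.3). Finally, we pass from $y_{k+1}$ to $y^*(x_k)$ (Lemma 5.4) and sum over $k$ (Theorem 5.5).

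**Lemma 5.1.** For each $x\in X$, the map $T(x,\cdot)$ is a $q$-contraction that maps $Y$ into $Y$. All $y_k$ and all $y^*(x)$ lie in $Y$, and
$$\|y^*(x)-y^*(x')\|\le\frac{\alpha B}{1-q}\|x-x'\|\qquad\text{for all }x,x'\in X.$$

Define the proxy loss by
$$P_k=\begin{cases}f(x_k,y_{k+1})/R_1&\text{for Algorithm 1},\\[2pt] f(x_k,p_k)+\frac\lambda2\|w_k\|^2&\text{for Algorithm 2}.\end{cases}$$
For Algorithm 1, all terms below that involve $H_k$ are omitted.

**Lemma 5.2 (Global comparison).** For every $x'\in X$, with $y'=y^*(x')$,
$$P_k-\Phi(x')\le\langle G_k,x_k-x'\rangle+\langle H_k,p_k-y'\rangle+\frac{\mu_f}2\big(\|y_k-y'\|^2-\|y_{k+1}-y'\|^2\big).\tag{5}$$
This holds for arbitrary values of $x_k\in X$ and $y_k,p_k\in\mathbb R^n$.

In particular, (5) does not require $y_k$ to be close to $y^*(x_k)$.

**Lemma 5.3 (Self-bounding).** For every $k$,
$$\|G_k\|^2\le2\Lambda P_k,\qquad \|H_k\|^2\le2(L_f+1/\lambda)P_k,\qquad f(x_k,y_{k+1})\le RP_k .$$

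**Lemma 5.4 (Tracking).** Let $\delta>0$ and $\beta=\delta(1-q)/(2\Lambda)$, and put $S=\sum_{k<K}P_k$. Then
$$\Big(\sum_{k<K}\Phi(x_k)\Big)^{1/2}\le(1+\delta)\sqrt{RS}+\sqrt{R\mu_fr^2/2}.$$

**Theorem 5.5.** Fix $\delta\in(0,1/4]$. Run Algorithm 2, or Algorithm 1 if $q^2\kappa_f<1$, with the parameters (3) and
$$\beta=\frac{\delta(1-q)}{2\Lambda},\qquad \eta=\frac{\delta}{2(L_f+1/\lambda)}.$$
Then, for every initialization and every $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\Phi(x_k)\le(1+6\delta)\,R\,\Big(\Phi^\star+\frac{C}{\delta K}\Big).\tag{6}$$
If $\alpha=2/(L+\mu)$, then $R=R^\star$ for Algorithm 2. The same holds for Algorithm 1 when $\kappa_f=1$.

**Remark 5.6.**

1. The bound (6) applies to the best iterate, and in expectation to a uniformly chosen iterate. For $K\ge16$, the choice $\delta=K^{-1/2}$ gives an $(R,O(K^{-1/2}))$-optimal point.
2. If $\Phi^\star=0$, a fixed $\delta$ gives convergence of the average value to the global minimum at rate $O(1/K)$. After subtracting $\inf f$, this covers every reweighting problem in which some choice of weights yields the minimizer of the validation loss.
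3. Let $\alpha=2/(L+\mu)$ and $\kappa\ge2$, and treat $L,B,D,r,\mu_f,L_f,L_x$ as constants. Then $\gamma$, $\lambda$, $\Lambda_2$, $R_2$ and $(1-q)^{-1}$ are all $\Theta(\kappa)$. Hence $R_2C_2=O(\kappa^3)$, as in Table 1.
4. The proof uses only that $T$ is affine in $x$ and a $q$-contraction in $y$. It therefore also covers inner fixed-point equations that do not come from a minimization problem.

Lemma 5.2 also says something about the landscape of $\Phi$.

**Corollary 5.7 (Approximate convexity).** Let $\alpha=2/(L+\mu)$. For $x\in X$, let $G(x)$ be the direction $G_k$ of Algorithm 2 at the state
$$x_k=x,\qquad y_k=y^*(x),\qquad p_k=\arg\min_p\Big\{f(x,p)+\frac1{2\lambda}\|y^*(x)-p\|^2\Big\}.$$
Then
$$\Phi(x')\ge\frac{\Phi(x)}{R^\star}+\langle G(x),x'-x\rangle\qquad\text{for all }x,x'\in X.\tag{7}$$
Consequently, there is a convex function $\Psi$ with $\Phi/R^\star\le\Psi\le\Phi$ on $X$. Also, every fixed point of Algorithm 2 satisfies $\Phi(x)\le R^\star\Phi^\star$.

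Minimizing the right side of (7) over $x'\in X$ gives a certified lower bound on $\Phi^\star$.

### 5.3 Optimality of the Ratio

**Proof Sketch:** In both constructions, the outer loss is reduced only by moving $y^*(x)$ in one distinguished direction. The solution moves in that direction only when the Hessian and the linear term of $g(x,\cdot)$ are suitably aligned. Full alignment lowers the loss from about $1$ to exactly $1/R^\star$. In Theorem 5.8, alignment encodes the satisfaction of a Label Cover instance. In Theorem 5.9, it is affordable only along a hidden direction.

**Theorem 5.8 (NP-hardness).** Fix rational $\kappa>1$ and $\kappa_f\ge1$, and fix $\epsilon\in(0,1-1/R^\star)$. Among instances that satisfy Assumptions 4.1–4.3 with these condition numbers, it is NP-hard to distinguish
$$\Phi^\star\le1/R^\star\qquad\text{from}\qquad\Phi^\star\ge1-\epsilon .$$
This holds with $f$ a quadratic function of $y$ alone, in each of the following cases:

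(a) $X$ is a product of simplices and $g=\sum_ix_i\ell_i$, where every $\ell_i$ is a weighted least-squares loss;

(b) $X=[0,1]^m$ and $g$ has the form (2), where every $\ell_i$ is a convex polynomial of degree at most two.

On these instances, with $y_0=0$, all constants in (6) are polynomial in the input size. Algorithm 2 therefore reaches every fixed ratio above $R^\star$ in polynomially many iterations. No polynomial-time algorithm reaches a fixed ratio below $R^\star$ unless P = NP.

The next bound needs no complexity assumption. A *local query* at $(x,y)$ returns the germ of $f$ at that point, and so reveals the value and all existing derivatives.

**Theorem 5.9 (Query lower bound).** Fix $\kappa>1$, $\kappa_f\ge1$ and $\epsilon\in(0,1/4)$. For each $m\ge2$ there is a family of instances satisfying Assumptions 4.1–4.3 with the following properties.

1. The set $X$ is the unit ball of $\mathbb R^m$, and all instances share the same $g$. With $y_0=0$, the constants of Section 4 can be chosen independently of $m$.
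2. Every instance has $\Phi^\star\le1/R^\star$.
3. For every randomized algorithm that knows $g$ and makes at most $Q$ local queries, there is an instance on which its output $\hat x\in X$ satisfies
$$\Pr\big[\Phi(\hat x)\ge1-8\epsilon^2\big]\ge1-(Q+1)e^{-m\epsilon^2/2}.$$

Thus the query complexity jumps at $R^\star$ from dimension-free to exponential in the dimension.

## 6 Comparison with Exact Hypergradients

We compare the methods on an example that can be solved in closed form. Let $X=[0,1]$, $y\in\mathbb R^2$, $\mathbf e=(1,0)^\top$ and $N\ge1$. Define
$$f(y)=\tfrac12\|y\|^2,\qquad g(x,y)=(1-x)\frac N2(y-\mathbf e)^\top A_0(y-\mathbf e)+\frac x2\,y^\top A_1y,\tag{8}$$
$$A_0=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&2\\2&5\end{pmatrix}.$$
Both matrices have eigenvalues $3\pm2\sqrt2$, so $\kappa<34N$. The weight $x$ mixes a corrupted data source with a clean one, and $\Phi^\star=\Phi(1)=0$.

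By projected single-loop AID we mean the iteration
$$y_{k+1}=T(x_k,y_k),\qquad v_{k+1}=v_k-\eta\big(\nabla^2_{yy}g(x_k,y_{k+1})v_k-\nabla_yf(x_k,y_{k+1})\big),$$
$$x_{k+1}=\Pi_X\big(x_k-\beta\,[\nabla_xf(x_k,y_{k+1})-J(y_{k+1})v_{k+1}]\big).$$

**Theorem 6.1.**

(a) Consider (8), and let $x_0<N/(N+3)$. Each of the following methods has $\Phi(x_k)\ge1/2$ for all $k$:

- projected hypergradient descent with any nonnegative step sizes, with hypergradient errors at most $\min_{[0,x_0]}\Phi'$, which is positive;
- projected single-loop AID with any $\alpha,\eta\in(0,1/L]$, any $y_0,v_0$ and every sufficiently small $\beta$.

In contrast, Algorithm 1 with the step sizes of Theorem 5.5 has $\frac1K\sum_{k<K}\Phi(x_k)=O(1/K)$ from every initialization.

(b) For every $\kappa>1$ there is an instance with $X=[0,1]$ and $\kappa_f=1$ that has a strict local minimum of value greater than $R^\star\Phi^\star$. If $\kappa>3+2\sqrt2$, the instance can be chosen with $\Phi^\star=0$.

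(c) Replace $f$ in (8) by $\frac12y^\top A_0^{-1}y$. Then $(x,y)=(0,\mathbf e)$ is a fixed point of Algorithm 1, although $\Phi(0)=1/2$ and $\Phi^\star=0$.

In part (a), the trap covers all but an $O(1/\kappa)$ fraction of $X$. It catches every multi-loop method whose hypergradient is accurate enough. Part (b) shows that local minima have a worse worst-case ratio than single-loop ITD at every condition number. Part (c) shows that the anchor cannot be omitted for general $\kappa_f$.

## 7 Conclusion

We determined the exact approximation threshold for bilevel problems with an affinely parameterized inner gradient and a strongly convex outer loss. A single-loop one-step method attains it, whereas methods that follow the exact hypergradient have no finite ratio. On this class, the bias that keeps ITD from stationarity also gives it a global guarantee.

The results concern deterministic gradients and the average or best iterate. They do not cover nonconvex validation losses. It remains open whether a smaller ratio is possible on special feasible sets, such as a single simplex.

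## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
- A. Aswani, Z.-J. M. Shen, A. Siddiq (2018). Inverse optimization with noisy data. *Operations Research*.
- K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- M. Bellare, P. Rogaway (1995). The complexity of approximating a nonlinear program. *Math. Programming*.
- J. Bolte, E. Pauwels, S. Vaiter (2023). One-step differentiation of iterative algorithms. *NeurIPS*.
- L. Chen, K. Ji, J. Zhang (2025). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- R. Das, N. Patel, M. Razaviyayn, V. Mirrokni (2026). Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.
- I. Dinur, S. Safra (2005). On the hardness of approximating minimum vertex cover. *Annals of Mathematics*.
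- S. Fan, M. Pagliardini, M. Jaggi (2024). DoGE: Domain reweighting with generalization estimation. *ICML*.
- S. Frei, Q. Gu (2021). Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. *NeurIPS*.
- S. W. Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, W. Yin (2022). JFB: Jacobian-free backpropagation for implicit networks. *AAAI*.
- W. Gao, Y.-C. Chu, Y. Ye, M. Udell (2025). Gradient methods with online scaling. *COLT*.
- S. Ghadimi, M. Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- H. Hassani, M. Soltanolkotabi, A. Karbasi (2017). Gradient methods for submodular maximization. *NeurIPS*.
- K. Ji, Y. Liang (2023). Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*.
- K. Ji, M. Liu, Y. Liang, L. Ying (2022). Will bilevel optimizers benefit from loops. *NeurIPS*.
- K. Ji, J. Yang, Y. Liang (2021). Bilevel optimization: Convergence analysis and enhanced design. *ICML*.
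- S. Kakade, A. Kalai, V. Kanade, O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- L. Ljung (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automatic Control*.
- P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn (2018). Data-driven inverse optimization with imperfect information. *Math. Programming*.
- A. Rajeswaran, C. Finn, S. Kakade, S. Levine (2019). Meta-learning with implicit gradients. *NeurIPS*.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Computing*.
- M. Ren, W. Zeng, B. Yang, R. Urtasun (2018). Learning to reweight examples for robust deep learning. *ICML*.
- A. Roy, G. So, Y.-A. Ma (2023). Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145.
- A. Shaban, C.-A. Cheng, N. Hatch, B. Boots (2019). Truncated back-propagation for bilevel optimization. *AISTATS*.
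- J. Shu, Q. Xie, L. Yi, Q. Zhao, S. Zhou, Z. Xu, D. Meng (2019). Meta-Weight-Net: Learning an explicit mapping for sample weighting. *NeurIPS*.
- N. Srebro, K. Sridharan, A. Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- N. Tupitsa, S. Horváth, M. Takáč, E. Gorbunov (2024). Federated learning can find friends that are advantageous. arXiv:2402.05050.
- Q. Xiao, T. Chen (2025). Unlocking global optimality in bilevel optimization: A pilot study. *ICLR*.
- Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, H. Ye (2026). Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proofs for the Single-Loop ITD Algorithms

We use three consequences of Assumption 4.3. Joint convexity of $f-\frac{\mu_f}2\|y\|^2$ gives
$$\langle\nabla_xf(x,y),x-x'\rangle+\langle\nabla_yf(x,y),y-y'\rangle\ge f(x,y)-f(x',y')+\tfrac{\mu_f}2\|y-y'\|^2.\tag{9}$$
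Since $f\ge0$, the descent lemma in each block gives
$$\|\nabla_xf\|^2\le2L_xf,\qquad\|\nabla_yf\|^2\le2L_ff.\tag{10}$$
Smoothness and (10) give $f(x,y+v)\le f(x,y)+\sqrt{2L_ff(x,y)}\,\|v\|+\frac{L_f}2\|v\|^2$. Equivalently,
$$\sqrt{f(x,y+v)}\le\sqrt{f(x,y)}+\sqrt{L_f/2}\,\|v\|.\tag{11}$$

### A.1 Proof of Lemma 5.1

The function $\tilde g=g(x,\cdot)-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Put $d=y-\tilde y$ and $\Delta=\nabla\tilde g(y)-\nabla\tilde g(\tilde y)$. Cocoercivity gives $0\le\|\Delta\|^2\le(L-\mu)\langle d,\Delta\rangle$. Hence
$$\|T(x,y)-T(x,\tilde y)\|^2=\|qd-\alpha\Delta\|^2\le q^2\|d\|^2-\alpha\big(2-\alpha(L+\mu)\big)\langle d,\Delta\rangle\le q^2\|d\|^2 .$$

For $y\in Y$ we have
$$\|T(x,y)-y_0\|\le qr+\|T(x,y_0)-y_0\|\le qr+\alpha\mu r=r.$$
So $Y$ is invariant, and it contains the iterates and the fixed point $y^*(x)$.

Finally, the fixed-point equations and the triangle inequality give
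$$\|y^*(x)-y^*(x')\|\le q\|y^*(x)-y^*(x')\|+\|T(x,y^*(x'))-T(x',y^*(x'))\|.$$
The last term is at most $\alpha B\|x-x'\|$, and rearranging proves the claim. ∎

### A.2 Proof of Lemma 5.2

Put $d=y_{k+1}-y'$. Since $T(x',y')=y'$, identity (4) and Lemma 5.1 give, for every $w$,
$$-\alpha\langle J(y_k)w,x_k-x'\rangle=\langle w,d\rangle-\langle w,T(x',y_k)-y'\rangle\ge\langle w,d\rangle-q\|w\|\,\|y_k-y'\|.\tag{12}$$

*Algorithm 1.* Take $w=\nabla_yf(x_k,y_{k+1})$. By (12) and (9),
$$\langle G_k,x_k-x'\rangle\ge f(x_k,y_{k+1})-\Phi(x')+\tfrac{\mu_f}2\|d\|^2-q\|w\|\,\|y_k-y'\|.$$
Young's inequality and (10) give
$$q\|w\|\,\|y_k-y'\|\le\frac{q^2\|w\|^2}{2\mu_f}+\frac{\mu_f}2\|y_k-y'\|^2\le q^2\kappa_ff(x_k,y_{k+1})+\frac{\mu_f}2\|y_k-y'\|^2 .$$
Since $P_k=(1-q^2\kappa_f)f(x_k,y_{k+1})$, this proves (5).

*Algorithm 2.* Take $w=w_k$, so that $p_k-y'=d-\lambda w$. Apply (9) at $(x_k,p_k)$ and use (12) multiplied by $\gamma$:
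$$\begin{aligned}\langle G_k,x_k-x'\rangle+\langle H_k,p_k-y'\rangle\ge{}&f(x_k,p_k)-\Phi(x')+\tfrac{\mu_f}2\|d-\lambda w\|^2-\langle w,d-\lambda w\rangle\\&+\gamma\langle w,d\rangle-\gamma q\|w\|\,\|y_k-y'\|.\end{aligned}$$
By (3) we have $\mu_f\lambda=\gamma-1$. The coefficient of $\langle w,d\rangle$ is therefore $-\mu_f\lambda-1+\gamma=0$. The coefficient of $\|w\|^2$ is $\mu_f\lambda^2/2+\lambda=\lambda/2+\gamma\lambda/2$. So the right side equals
$$P_k-\Phi(x')+\tfrac{\mu_f}2\|d\|^2+\tfrac{\gamma\lambda}2\|w\|^2-\gamma q\|w\|\,\|y_k-y'\|.$$
Since $\gamma\lambda=\gamma^2q^2/\mu_f$, the last two terms sum to at least $-\frac{\mu_f}2\|y_k-y'\|^2$. This proves (5). ∎

### A.3 Proof of Lemma 5.3

By Lemma 5.1 we have $\|J(y_k)\|\le B$.

For Algorithm 1, inequality (10) gives
$$\|G_k\|\le\big(\sqrt{L_x}+\alpha B\sqrt{L_f}\big)\sqrt{2f(x_k,y_{k+1})}.$$
Both claims follow because $f(x_k,y_{k+1})=R_1P_k$.

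For Algorithm 2, put $a=\sqrt{2f(x_k,p_k)}$ and $b=\sqrt\lambda\,\|w_k\|$, so that $a^2+b^2=2P_k$. By (10) and (11),
$$\|G_k\|\le\sqrt{L_x}\,a+\frac{\gamma\alpha B}{\sqrt\lambda}\,b,\qquad\|H_k\|\le\sqrt{L_f}\,a+\frac b{\sqrt\lambda},\qquad\sqrt{2f(x_k,y_{k+1})}\le a+\sqrt{L_f\lambda}\,b .$$
The Cauchy–Schwarz inequality gives the three claims. ∎

### A.4 Proof of Lemma 5.4

Let $e_k=\|y_{k+1}-y^*(x_k)\|$. Lemma 5.1 gives $e_0\le qr$. For $k\ge1$, Lemmas 5.1 and 5.3 give
$$e_k\le qe_{k-1}+\frac{q\alpha B}{1-q}\|x_k-x_{k-1}\|\le qe_{k-1}+\frac{q\alpha B\beta}{1-q}\sqrt{2\Lambda P_{k-1}}.$$
Unrolling this recursion yields
$$e_k\le q^{k+1}r+\frac{q\alpha B\beta\sqrt{2\Lambda}}{1-q}\sum_{j=0}^{k-1}q^{k-1-j}\sqrt{P_j}.$$
Convolution with $(q^j)_{j\ge0}$ has norm at most $1/(1-q)$ on $\ell_2$, and $\sum_{k\ge0}q^{2k+2}=\gamma q^2$. Substituting the value of $\beta$, we obtain
$$\Big(\frac{L_f}2\sum_{k<K}e_k^2\Big)^{1/2}\le\sqrt{\frac{L_f\gamma q^2r^2}2}+\frac{\delta q}{2(1-q)}\,\alpha B\sqrt{\frac{L_fS}\Lambda}.\tag{13}$$

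Since $L_f\gamma q^2=\mu_f(R_2-1)\le\mu_fR$, the first term is at most $\sqrt{R\mu_fr^2/2}$.

For the second term we use $q/(2(1-q))\le\gamma$ and $\gamma^2\alpha^2B^2L_f\le R\Lambda$. The latter holds for Algorithm 1 because $R_1\ge\gamma$ and $\Lambda_1\ge R_1\alpha^2B^2L_f$. It holds for Algorithm 2 because $R_2\ge L_f\lambda$ and $\Lambda_2\ge\gamma^2\alpha^2B^2/\lambda$. So the second term is at most $\delta\sqrt{RS}$.

By (11) and Lemma 5.3, we have $\sqrt{\Phi(x_k)}\le\sqrt{RP_k}+\sqrt{L_f/2}\,e_k$. Minkowski's inequality and (13) complete the proof. ∎

### A.5 Proof of Theorem 5.5

By Lemma 5.1 the function $\Phi$ is continuous, so it has a minimizer $x'\in X$. Let $y'=y^*(x')$. Nonexpansiveness of $\Pi_X$ gives the first relation below, and the second is an identity:
$$\langle G_k,x_k-x'\rangle\le\frac{\|x_k-x'\|^2-\|x_{k+1}-x'\|^2}{2\beta}+\frac\beta2\|G_k\|^2,$$
$$\langle H_k,p_k-y'\rangle=\frac{\|p_k-y'\|^2-\|p_{k+1}-y'\|^2}{2\eta}+\frac\eta2\|H_k\|^2 .$$
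By Lemma 5.3 and the choice of step sizes, the last term in each line is at most $\delta P_k/2$.

Insert both relations in (5) and sum over $k<K$. Since $p_0=y_0$ and $\|y_0-y'\|\le r$, we get
$$(1-\delta)S\le K\Phi^\star+E,\qquad E=\frac{D^2}{2\beta}+\frac{\mu_fr^2}2+\frac{r^2}{2\eta}.$$
The last term of $E$ is absent for Algorithm 1. In both cases $E+\mu_fr^2/(2\delta)\le C/\delta$.

By Lemma 5.4 and the Cauchy–Schwarz inequality,
$$\sum_{k<K}\Phi(x_k)\le R(1+2\delta)\Big((1+\delta)S+\frac{\mu_fr^2}{2\delta}\Big)\le\frac{(1+2\delta)(1+\delta)}{1-\delta}\,R\Big(K\Phi^\star+\frac C\delta\Big).$$
For $\delta\le1/4$ the fraction is at most $1+6\delta$. Dividing by $K$ proves (6). ∎

### A.6 Proof of Corollary 5.7

At the given state we have $y_{k+1}=y_k$, and the optimality of $p_k$ gives $H_k=0$. Lemma 5.2 then reads $\Phi(x')\ge P_k+\langle G(x),x'-x\rangle$. The argument of Lemma 5.3 gives $\Phi(x)\le R^\star P_k$. Together these prove (7).

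For the second claim, take
$$\Psi(x')=\sup_{x\in X}\big\{\Phi(x)/R^\star+\langle G(x),x'-x\rangle\big\}.$$
This function is convex. It is at most $\Phi$ by (7), and at least $\Phi/R^\star$ by the choice $x=x'$.

A fixed point of Algorithm 2 has $y=y^*(x)$ and $H=0$, so it is a state of the given form. It also satisfies $\langle G(x),x'-x\rangle\ge0$ for all $x'\in X$. Hence (7) gives $\Phi(x)\le R^\star\Phi^\star$. ∎

## B Proofs of the Lower Bounds

In this appendix $\mu=1$ and $L=\kappa$. We write
$$\tau=\frac{(\kappa-1)^2}{4\kappa},\qquad R=R^\star=1+\kappa_f\tau,\qquad\bar W=\frac{2\kappa}{\kappa+1}.$$
Note that $\bar W^2(1+\tau)=\kappa$.

### B.1 Proof of Theorem 5.8

A Label Cover instance consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $A:U\cup V\to\Sigma$ satisfies the edge $e=(u,v)$ if $\pi_e(A(u))=A(v)$. We use the following published result.

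**Theorem B.1** (Arora et al., 1998; Raz, 1998). For every $\epsilon'\in(0,1)$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the following two cases. In the first, some labeling satisfies every edge. In the second, every labeling satisfies at most an $\epsilon'$ fraction of the edges.

**Step 1: a scalar gadget.** Let $W$ equal $\kappa$ with probability $1/(\kappa+1)$, and equal $1$ otherwise. Then $\mathbb EW=\bar W$ and $\mathbb EW^2=\kappa$. Hence $Z=W/\bar W-1$ has mean $0$ and variance $\tau$. Define
$$\sigma(W)=\frac{\kappa_f}R(\tau-Z),\qquad\psi(W)=W\sigma(W).$$
Using $W=\bar W(1+Z)$ and $\mathbb E[(1+Z)(\tau-Z)]=0$, we find
$$\mathbb E\psi(W)=0,\qquad\mathbb E\sigma(W)=1-\frac1R,\qquad\operatorname{Var}\sigma(W)=\frac{\kappa_f^2\tau}{R^2}.\tag{14}$$
Let $M=\max|\psi|$ and $\epsilon'=\min\{1/2,\ \epsilon/(8M\kappa)\}$. Take a Label Cover instance from Theorem B.1 for this $\epsilon'$.

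**Step 2: the bilevel instance.** Since $\kappa$ is rational, some finite set $\Omega$ with the uniform measure carries independent copies $(W_c)_{c\in\Sigma}$ of $W$. The size of $\Omega$ is a constant.

The inner variable has $n=|E||\Omega|$ coordinates, indexed by $j=(e,\omega)$. The outer variable consists of one probability vector $x_i\in\mathbb R^\Sigma$ for each vertex $i\in U\cup V$. For $j=(e,\omega)$ with $e=(u,v)$, put
$$h_j(x)=\sum_{a\in\Sigma}x_{u,a}W_{\pi_e(a)}(\omega)\in[1,\kappa],\qquad b_j(x)=\sum_{c\in\Sigma}x_{v,c}\,\psi(W_c(\omega)).$$
With $\bar y=\frac1n\sum_jy_j$, define
$$g(x,y)=\sum_j\Big(\frac12h_j(x)y_j^2-b_j(x)y_j\Big),\qquad f(y)=(\bar y-1)^2+\frac1{\kappa_fn}\sum_j(y_j-\bar y)^2 .$$

The Hessian of $f$ has eigenvalues $2/n$ and $2/(\kappa_fn)$. So Assumptions 4.1–4.3 hold with condition numbers $\kappa$ and $\kappa_f$. The instance is rational and is computable in polynomial time. Its inner solution is $y_j^*(x)=b_j(x)/h_j(x)$.

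On $X$, and up to a function of $x$ alone, $g$ equals $\sum_{i,a}x_{i,a}\ell_{i,a}(y)$ with
$$\ell_{u,a}(y)=\frac12\sum_{e\ni u,\ \omega}\Big(W_{\pi_e(a)}(\omega)-\frac12\Big)y_{e,\omega}^2,\qquad\ell_{v,c}(y)=\frac14\sum_{e\ni v,\ \omega}\big(y_{e,\omega}-2\psi(W_c(\omega))\big)^2 .$$
These are weighted least-squares losses, as required in (a).

**Step 3: completeness.** Suppose that the labeling $A$ satisfies every edge. Let each $x_i$ be the point mass at $A(i)$. Then $y^*_{e,\omega}(x)=\sigma(W_{A(v)}(\omega))$ for every $e=(u,v)$. A uniformly random coordinate of $y^*(x)$ thus has the law of $\sigma(W)$. By (14),
$$\Phi(x)=\frac1{R^2}+\frac{\kappa_f\tau}{R^2}=\frac1R .$$

**Step 4: soundness.** Suppose that no labeling satisfies more than an $\epsilon'$ fraction of the edges. Fix $x\in X$ and an edge $e=(u,v)$. Put
$$\nu_c=\sum_{a:\,\pi_e(a)=c}x_{u,a},\qquad h=h_{e,\omega}(x)=\sum_c\nu_cW_c .$$
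The random variable $h^{(c)}=h-\nu_c(W_c-1)$ is at least $1$ and is independent of $W_c$. By (14), $\mathbb E[\psi(W_c)/h^{(c)}]=0$. Also, $|1/h-1/h^{(c)}|\le\kappa\nu_c$. Therefore
$$\big|\mathbb E_\omega\,y^*_{e,\omega}(x)\big|\le\sum_cx_{v,c}\,\big|\mathbb E[\psi(W_c)/h]\big|\le M\kappa\sum_cx_{v,c}\nu_c .$$

The last sum is the probability that $e$ is satisfied when each vertex $i$ independently draws its label from $x_i$. Its average over the edges is at most $\epsilon'$. Hence the mean $\bar y^*(x)$ of the coordinates of $y^*(x)$ satisfies
$$|\bar y^*(x)|\le M\kappa\epsilon'\qquad\text{for every }x\in X.\tag{15}$$
It follows that $\Phi(x)\ge(1-M\kappa\epsilon')^2\ge1-\epsilon$. This proves (a).

**Step 5: the box.** Let the outer variable be $(x,s)\in[0,1]^{(U\cup V)\times\Sigma}\times[0,1]^n$. Keep the formulas for $h_j(x)$ and $b_j(x)$, and put $\tilde h_j=1+(\kappa-1)s_j\in[1,\kappa]$. Let $\rho(x,s)$ be the vector whose entries are
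$$\sum_ax_{i,a}-1\quad(i\in U\cup V)\qquad\text{and}\qquad\tilde h_j-h_j(x)\quad(j\in E\times\Omega).$$
This vector is affine in $(x,s)$. With $\Gamma=\lceil\sqrt{\kappa_fn}/\epsilon'\rceil$ and inner variable $(y,z)$, define
$$\tilde g=\sum_j\Big(\frac12\tilde h_jy_j^2-b_j(x)y_j\Big)+\frac12\|z\|^2-\Gamma\langle\rho(x,s),z\rangle,\qquad\tilde f=f(y)+\frac{\|z\|^2}{\kappa_fn}.$$
This instance has the form required in (b) and the same condition numbers. Its inner solution is $y_j^*=b_j(x)/\tilde h_j$ and $z^*=\Gamma\rho(x,s)$.

In the satisfiable case, take $x$ from Step 3 and choose $s$ so that $\rho=0$. The value is again $1/R$.

In the other case, consider any $(x,s)$ of value less than $1$. Then $\|\rho(x,s)\|_\infty\le\epsilon'$. Normalize each block $x_i$ to a probability vector $\hat x_i$, so that $\|\hat x_i-x_i\|_1\le\epsilon'$. Then
$$|b_j(x)-b_j(\hat x)|\le M\epsilon',\qquad|\tilde h_j-h_j(\hat x)|\le(1+\kappa)\epsilon' .$$
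Since $\tilde h_j,h_j(\hat x)\ge1$ and $|b_j(\hat x)|\le M$, we get
$$\Big|\frac{b_j(x)}{\tilde h_j}-\frac{b_j(\hat x)}{h_j(\hat x)}\Big|\le(2+\kappa)M\epsilon'\le3M\kappa\epsilon' .$$
Applying (15) at $\hat x$ gives $|\bar y^*|\le4M\kappa\epsilon'$. So the value is at least $(1-4M\kappa\epsilon')^2\ge1-\epsilon$. This proves (b). ∎

### B.2 Proof of Theorem 5.9

**The inner problem.** Put $t=\sqrt\tau$ and $\bar d=\kappa+1-\bar W$, and let
$$A_\kappa=\begin{pmatrix}\bar W&-\bar Wt\\-\bar Wt&\bar d\end{pmatrix}.\tag{16}$$
This matrix has trace $\kappa+1$ and determinant $\bar W(\kappa+1)-\bar W^2(1+\tau)=\kappa$. Its eigenvalues are therefore $1$ and $\kappa$. In particular, $\bar d\in[1,\kappa]$ and $\bar d-\bar W\tau=\kappa/\bar W>0$.

Write $y=(s,z)\in\mathbb R\times\mathbb R^m$, and put $c_0=\kappa\kappa_ft/(\bar WR)$. Define
$$g(x,y)=\frac{\bar W}2s^2-\bar Wts\langle x,z\rangle+\frac{\bar d}2\|z\|^2-c_0\langle x,z\rangle .$$
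For $\|x\|=1$, the Hessian in $y$ is orthogonally similar to $A_\kappa\oplus\bar dI_{m-1}$. The Hessian is affine in $x$, so its spectrum lies in $[1,\kappa]$ on the whole unit ball. With $y_0=0$ we have $r=c_0$ and $\|J(y)\|\le\bar Wt\|y\|+c_0$, independently of $m$.

The optimality conditions are $s=t\langle x,z\rangle$ and $\bar dz=(\bar Wts+c_0)x$. Their solution is
$$z^*=\zeta x,\qquad s^*=t\zeta\|x\|^2,\qquad\zeta=\frac{c_0}{\bar d-\bar W\tau\|x\|^2}\le\frac{\kappa_ft}R,$$
with equality when $\|x\|=1$. Since $\kappa_f\tau/R<1$, we have $0\le s^*\le\|x\|^2$ on $X$.

**The outer loss.** Let $\mathcal C_0$ be the closed ball of radius $\epsilon$ around the origin. For a unit vector $u$, let $\mathcal C_u$ be the convex hull of $\mathcal C_0\cup\{u\}$. For $u$ a unit vector or $u=0$, define
$$f_u(x,y)=(s-1)^2+\frac{\|z\|^2}{\kappa_f}+\frac{\operatorname{dist}(x,\mathcal C_u)^2}{\epsilon^2}.$$
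The squared distance to a closed convex set is convex and $2$-smooth. So Assumption 4.3 holds with $\mu_f=2/\kappa_f$, $L_f=2$ and $L_x=2/\epsilon^2$.

The family consists of the instances $(f_u,g)$ with $\|u\|=1$. Property 1 has been verified. Property 2 holds because
$$\Phi_u(u)=\frac1{R^2}+\frac{\kappa_f\tau}{R^2}=\frac1R .$$

**The direction is hidden.** Let $\mathcal N_u=\{x\ne0:\langle u,x\rangle\ge\epsilon\|x\|\}$. If $x\ne0$ lies outside $\mathcal N_u$, then $\mathcal C_u$ is contained in the half-space $\{v:\langle x,v\rangle\le\epsilon\|x\|\}$. Since $\mathcal C_u\supset\mathcal C_0$, this gives
$$\operatorname{dist}(x,\mathcal C_u)=(\|x\|-\epsilon)_+=\operatorname{dist}(x,\mathcal C_0).$$
Such points $x$ form an open set, and both distances vanish near $x=0$. Hence $f_u$ and $f_0$ have the same germ at every $(x,y)$ with $x\notin\mathcal N_u$.

Every $x\in X\setminus\mathcal N_u$ has a large value. If $\|x\|\ge2\epsilon$, the distance term gives $\Phi_u(x)\ge1$. Otherwise $s^*\le4\epsilon^2$, and so $\Phi_u(x)\ge1-8\epsilon^2$.

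Fix the random seed of the algorithm and answer its queries using $f_0$. This determines at most $Q$ query points and one output, none of which depends on $u$. Now draw $u$ uniformly from the unit sphere. For a fixed unit vector $v$, the spherical cap bound states that $\Pr[\langle u,v\rangle\ge\epsilon]\le e^{-m\epsilon^2/2}$ (Ball, 1997, Lemma 2.2).

With probability at least $1-(Q+1)e^{-m\epsilon^2/2}$, none of these points has its $x$-part in $\mathcal N_u$. On this event the run on $f_u$ coincides with the run on $f_0$, and $\Phi_u(\hat x)\ge1-8\epsilon^2$. Averaging over the seed shows that some fixed $u$ satisfies property 3. ∎

## C Proof of Theorem 6.1

**(a)** For $x<1$ put $\xi=x/(N(1-x))$, which has positive derivative in $x$. Solving $(A_0+\xi A_1)y=A_0\mathbf e$ gives
$$y^*(x)=\frac{(1+21\xi,\ -8\xi)^\top}{1+18\xi+\xi^2}.$$
The absolute values of the two coordinates have derivatives in $\xi$ equal to
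$$\frac{(1-3\xi)(3+7\xi)}{(1+18\xi+\xi^2)^2}\qquad\text{and}\qquad\frac{8(1-\xi^2)}{(1+18\xi+\xi^2)^2}.$$
Both are positive for $0\le\xi<1/3$. Hence $\Phi'>0$ and $\Phi\ge\Phi(0)=1/2$ on $[0,N/(N+3))$.

*Hypergradient descent.* Under the stated error bound, the estimate is nonnegative whenever $x_k\le x_0$. By induction the iterates remain in $[0,x_0]$.

*Single-loop AID.* Fix $\bar x\in(x_0,N/(N+3))$ and let $c=\min_{[0,\bar x]}\Phi'>0$. Below, $C'$ denotes constants that are independent of $k$ and $\beta$.

The sequence $y_k$ is bounded by Lemma 5.1. The sequence $v_k$ is bounded because its update is a $(1-\eta\mu)$-contraction with bounded input. Hence $|x_{k+1}-x_k|\le C'\beta$.

The maps $y^*(x)$ and $v^*(x)=[\nabla^2_{yy}g]^{-1}y^*(x)$ are Lipschitz on $[0,1]$. Put $e_k=\|y_{k+1}-y^*(x_k)\|$ and $e_k'=\|v_{k+1}-v^*(x_k)\|$. Then
$$e_k\le qe_{k-1}+C'\beta,\qquad e'_k\le(1-\eta\mu)e'_{k-1}+C'\beta+\eta e_k .$$
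The error of the hypergradient estimate is at most $C'(e_k+e'_k)$. It is therefore at most $C'(\beta+\theta^k)$, for some $\theta<1$ independent of $\beta$.

Choose $k_0$ with $C'\theta^{k_0}\le c/2$. Then take $\beta$ so small that $C'\beta\le c/2$ and $C'\beta k_0\le\bar x-x_0$. The iterates up to time $k_0$ lie in $[0,\bar x]$. From then on the estimate is nonnegative, so they remain there.

*Single-loop ITD.* Here $\kappa_f=1$ and $\Phi^\star=0$, so the claim follows from Theorem 5.5.

**(b)** Let $\varphi\in(0,\pi/2)$ satisfy $\tan\varphi=\sqrt\tau$. For $\kappa_f=1$ we then have $R^\star=1/\cos^2\varphi$.

The matrix $A_\kappa$ in (16) turns the direction of $\mathbf e$ by the angle $-\varphi$. By conjugating with an orthogonal matrix, we can turn any given direction by $+\varphi$ using a symmetric matrix with eigenvalues $1$ and $\kappa$.

Choose $\omega\ge0$ with $\pi/2-2\varphi<\omega<\pi/2-\varphi$. Put
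$$d=\cos\omega\,(\cos\omega,\sin\omega)^\top,\qquad y^\circ=\mathbf e-d,$$
so that $\|y^\circ\|=\sin\omega$. Let $Q_0=\kappa A_\kappa^{-1}$, and let $Q_1$ be a matrix as above that turns $d$ by $+\varphi$. Both have eigenvalues $1$ and $\kappa$. Take $f(y)=\frac12\|y\|^2$ and
$$g(x,y)=\frac{1-x}2(y-\mathbf e)^\top Q_0(y-\mathbf e)+\frac x2(y-y^\circ)^\top Q_1(y-y^\circ).$$

We have $y^*(0)=\mathbf e$, and implicit differentiation gives $\Phi'(0)=-\langle Q_0^{-1}\mathbf e,Q_1d\rangle$. The angle between these two vectors is $\omega+2\varphi\in(\pi/2,\pi)$, so $\Phi'(0)>0$. Thus $x=0$ is a strict local minimizer, with value $1/2$. On the other hand,
$$\Phi^\star\le\Phi(1)=\tfrac12\sin^2\omega<\tfrac12\cos^2\varphi=\frac{\Phi(0)}{R^\star}.$$
If $\kappa>3+2\sqrt2$, then $\tau>1$ and $\varphi>\pi/4$. We may then take $\omega=0$, which gives $\Phi^\star=0$.

**(c)** We have $T(0,\mathbf e)=\mathbf e$, $J(\mathbf e)^\top=A_1\mathbf e=(1,2)^\top$ and $\nabla f(\mathbf e)=A_0^{-1}\mathbf e=(1,-2)^\top$. Hence $G_k=3\alpha>0$, and the projection keeps $x$ at $0$. Finally, $\Phi(0)=\frac12\mathbf e^\top A_0^{-1}\mathbf e=1/2$ and $\Phi(1)=0$. ∎
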